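\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vm}{V_{\min}}
\newcommand{\LIN}{\mathrm{LIN}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Approximation Scheme for Optimal Power Flow on General Networks with Line Shunts and Bounded Loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal power flow with line shunts is known to have an exact convex relaxation when the network is radial and injections have no lower bounds. We drop both assumptions and solve the problem approximately, for convex injection regions and convex costs that are nondecreasing in squared voltages and currents. A randomized algorithm returns a schedule that costs no more than the global optimum, and a power flow solution that meets all current limits and upper voltage limits. Each injection differs from its schedule by at most a fraction $\eps$ of its rating, and each lower voltage limit is missed by at most a fraction $\eps$. The algorithm solves $2^{O(1+\tau^2/\eps^2)}$ convex programs, where $\tau$ sums the largest voltage changes that the individual buses can cause. The number of buses and the topology do not otherwise enter. For passive lossy lines the count is also $2^{O(1+\kappa/\eps)}$, where $\kappa$ is the total rating times the largest effective resistance to the slack bus and does not depend on line charging. No algorithm has exponent $o(\kappa/\eps)$ unless the randomized exponential time hypothesis fails.
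\end{abstract}

\section{Introduction}

Branch flow models originate in \cite{BaranWu}. Their second-order cone relaxation is shown in \cite{FarivarLow} to solve optimal power flow (OPF) problems on radial networks whose injections are unbounded below. Line shunts are added to the model in \cite{Christakou}. Zhou and Low \cite{ZhouLow} give models with shunts for both radial and general networks, and extend the exactness theorem to the radial one. Finite lower bounds on injections are allowed in \cite{Gan,Nick,LiuPaolone}, again for radial networks, provided that certain limits do not bind or are replaced by conservative ones.

Without such assumptions OPF is NP-hard on trees \cite{Lehmann} and strongly NP-hard in general \cite{BienstockVerma}. The approximation schemes that we know of restrict the topology. Those in \cite{Dvijotham,Khonji} are for radial networks. The one in \cite{BienstockMunoz} uses a linear program whose size is a power of $1/\eps$, with exponent proportional to the treewidth.

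This paper shows that a bound on the loading can take the place of every topological assumption. We treat the general model of \cite{ZhouLow}, with cycles, line shunts, two-sided voltage limits, current limits at both ends of each line, and bounded convex injection regions. For a relative tolerance $\eps$ on injections and lower voltage limits, we prove three results.
\begin{enumerate}
\item A randomized algorithm reaches the globally optimal cost by solving a number of convex programs that depends only on $\eps$, a loading index and the failure probability. For passive lossy lines the exponent is linear in $1/\eps$ and independent of line charging (Theorem \ref{thm:main}).
\item If all lines have the same R/X ratio, a number of pilot buses proportional to the loading and to $1/\eps$ determines every voltage to within $\eps$. This gives a deterministic algorithm (Theorem \ref{thm:pilot}).
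\item Under the exponential time hypothesis the exponent cannot be sublinear in $1/\eps$, however light the loading (Theorem \ref{thm:lower}).
\end{enumerate}

Our convex programs freeze the voltages in the relation $s_j=V_jI_j^*$, as in the load flow analyses of \cite{Bolognani,Wang}. Guessing one factor of a bilinear term from a net is a familiar device \cite{FriezeKannan,Alon,Barman}, but a net that is accurate in every coordinate generally grows with the dimension. The main new step avoids the net. When a guess fails, the multipliers of its convex program give a probability distribution on the buses under which the guess is far from the unknown optimum. We correct the guess at a bus drawn from this distribution. The analysis borrows the perceptron potential \cite{Novikoff}, the restarted random walk of \cite{Schoning}, and the Gaussian shift argument used in \cite{KuelbsLi}.

These are complexity results, and we do not claim that the worst-case counts are practical. The loading indices stay bounded when a fixed total rating is spread over more buses within a bounded electrical distance of one substation. They grow with the size of a transmission grid.

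\section{Background}

\noindent\emph{Notations.}
We write $\ii:=\sqrt{-1}$, $a^*$ for the complex conjugate, $A^H$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm and $e_j$ for the $j$th unit vector. The network is a connected graph with bus set $N$ and line set $L$. Bus 1 is the slack bus, $V_1=1$, and $N^+:=N\setminus\{1\}$. Line $j\sim k$ is a $\Pi$ circuit with series admittance $y^s_{jk}=y^s_{kj}=1/z_{jk}$ and shunt admittances $y^m_{jk}$ and $y^m_{kj}$, which may differ.

\vspace{0.1in}\noindent\textbf{Branch flow model.}
We use the complex form of the model in \cite{Christakou,ZhouLow}. For every bus and both directions of every line,
\begin{subequations}\label{eq:bfm}
\begin{align}
I_{jk}&=y^s_{jk}(V_j-V_k)+y^m_{jk}V_j,\qquad I_j:=\sum_{k:j\sim k}I_{jk},\label{eq:ohm}\\
s_j&=V_jI_j^*.\label{eq:power}
\end{align}
\end{subequations}
Throughout, currents are the linear functions of $V$ given by \eqref{eq:ohm}, so Kirchhoff's laws hold around every cycle. Let $v_j:=|V_j|^2$ and $\ell_{jk}:=|I_{jk}|^2$.

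\vspace{0.1in}\noindent\textbf{Optimal power flow.}
The OPF problem is
\begin{subequations}\label{eq:opf}
\begin{align}
\min_{V,s}\ \ &f(s,v,\ell)\quad\text{s.t. \eqref{eq:bfm} and}\nonumber\\
&s_j\in\mathbb S_j, &&j\in N,\label{eq:opf-s}\\
&|I_{jk}|\le\overline I_{jk},\ \ |I_{kj}|\le\overline I_{kj}, &&j\sim k,\label{eq:opf-i}\\
&|V_j|\le\overline V_j, &&j\in N^+,\label{eq:opf-up}\\
&|V_j|\ge\underline V_j, &&j\in N^+,\label{eq:opf-low}
\end{align}
\end{subequations}
where $0<\underline V_j\le\overline V_j<\infty$. Let $Y$ be the bus admittance matrix, shunts included, with row and column 1 removed. The following assumptions are in force throughout.
\begin{itemize}
\item[A1] $Y$ is invertible.
\item[A2] Each $\mathbb S_j\subseteq\mathbb C$ is nonempty, closed and convex, and it is bounded for $j\in N^+$.
\item[A3] $f$ is real-valued, convex, and nondecreasing in $v$ and $\ell$.
\end{itemize}
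A2 admits fixed loads, zero-injection buses, boxes and inverter capability regions. A3 does not ask for monotonicity in $s$.

Let $Z:=Y^{-1}$. On $N^+$ we have $V=w+ZI$, where $w$ is the no-load voltage. Define
\[
\sigma_j:=\max_{s\in\mathbb S_j}|s|,\qquad \Vm:=\min_j\underline V_j,\qquad \mu_j:=\frac{\sigma_j}{\Vm^2}
\]
for $j\in N^+$. We call $\sigma_j$ the \emph{rating} of bus $j$ and exclude the trivial case in which all ratings vanish. Every feasible point satisfies
\begin{equation}\label{eq:rating}
|I_j|\le\sigma_j/\Vm,\qquad j\in N^+.
\end{equation}

\vspace{0.1in}\noindent\textbf{Approximate solutions.}
Let $0<\eps<1$. A pair $(V,s)$ is \emph{$\eps$-feasible} if it satisfies \eqref{eq:opf-s}--\eqref{eq:opf-up}, $s_1=I_1^*$, and
\begin{equation}\label{eq:epsfeas}
|V_jI_j^*-s_j|\le\eps\sigma_j,\quad |V_j|\ge(1-\eps)\underline V_j,\quad j\in N^+.
\end{equation}
It is \emph{$\eps$-optimal} if, in addition, $f(s,v,\ell)\le f^\circ$, the optimal value of \eqref{eq:opf}. Thus $V$ is an exact power flow solution whose injections are close to the schedule $s$. The error at a bus is measured against the rating of that bus alone, however small it is.

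\vspace{0.1in}\noindent\textbf{Loading indices.}
Our first index is
\[
\tau:=\sum_{k\in N^+}\mu_k\zeta_k,\qquad \zeta_k:=\max_{j\in N^+}|Z_{jk}|.
\]
If each injection affects its own bus the most, then $\zeta_k=|Z_{kk}|$ and $\tau$ is the sum of the reciprocal short-circuit ratios of the buses. The second index needs a condition.
\begin{itemize}
\item[C1] For some angle $\phi$, the matrix $H:=\frac12(e^{\ii\phi}Y+e^{-\ii\phi}Y^H)$ is positive definite.
\end{itemize}
Under C1, which implies A1, let
\[
R:=\max_{j\in N^+}(H^{-1})_{jj},\qquad \kappa:=R\sum_{k\in N^+}\mu_k .
\]
We show in Section \ref{sec:proofmain} that $\tau\le\kappa$.

\begin{remark}\label{rem:shunts}
Suppose the lines are passive and lossy, in the sense that $\re\,z_{jk}>0$ and $\re\,y^m_{jk}\ge0$. Then C1 holds with $\phi=0$ and $H=\re\,Y$. Moreover $R$ is at most the largest effective resistance to the slack bus when each line is replaced by a resistor of value $|z_{jk}|^2/\re\,z_{jk}$. Shunt susceptances do not appear in $H$, so line charging does not affect $\kappa$, even near resonance. Adding such a line between two existing buses cannot increase $\kappa$. \qed
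\end{remark}

\section{Linear approximations and a random walk}

Let $\mathbb D$ be the set of pairs $(V,s)$ that satisfy \eqref{eq:opf-s}--\eqref{eq:opf-up}, \eqref{eq:rating} and $s_1=I_1^*$. It is compact and convex, and by A3 the cost is convex on it. Given a \emph{guess} $\hat V\in\mathbb C^{N^+}$, define the convex functions
\[
g_j:=\max\left\{\frac{|V_j-\hat V_j|}{\Vm},\ \frac{|\hat V_jI_j^*-s_j|}{\sigma_j},\ \frac{\underline V_j-|\hat V_j|}{\Vm}\right\}
\]
of $(V,s)$. The middle term is omitted if $\sigma_j=0$, in which case $I_j=s_j=0$ on $\mathbb D$. Consider the convex program
\[
\LIN(\hat V):\quad \min_{(V,s)\in\mathbb D}f\quad\text{s.t.}\quad g_j\le\eps/2,\ \ j\in N^+ .
\]
It is a second-order cone program if, for example, $f$ is linear and each $\mathbb S_j$ is an intersection of finitely many half-planes and discs.

We use the following theorem of the alternative \cite{Fan}. If finitely many convex functions are nowhere simultaneously negative on a convex set, then some nontrivial nonnegative combination of them is nonnegative on that set. Hence, if $\LIN(\hat V)$ is feasible with value $F$, there are multipliers $\pi_0\ge0$ and $\pi=(\pi_j,\,j\in N^+)\ge0$, not all zero, with
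\begin{equation}\label{eq:mult}
\pi_0(f-F)+\sum_j\pi_j(g_j-\eps/2)\ge0\quad\text{on }\mathbb D.
\end{equation}
If $\LIN(\hat V)$ is infeasible, \eqref{eq:mult} holds with the first term deleted and $\pi\ne0$. To \emph{solve} $\LIN(\hat V)$ means to find such multipliers, together with an optimal point if there is one.

When OPF is feasible, fix an optimal solution $(V^\circ,s^\circ)$. Call a guess \emph{successful} if $\LIN(\hat V)$ is feasible and $F\le f^\circ$.

\begin{lemma}\label{lem:lin}
Every feasible point of $\LIN(\hat V)$ is $\eps$-feasible. If OPF is feasible, then the following also hold.
\begin{enumerate}
\item[(i)] If $|V^\circ_j-\hat V_j|\le\eps\Vm/2$ for all $j$, then $\hat V$ is successful.
\item[(ii)] If $\hat V$ is not successful, then $\pi\neq0$ and
\begin{equation}\label{eq:far}
\sum_j\pi_j\frac{|V^\circ_j-\hat V_j|^2}{\Vm^2}\ \ge\ \frac{\eps^2}{4}\sum_j\pi_j .
\end{equation}
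\end{enumerate}
\end{lemma}
\begin{proof}
If $g_j\le\eps/2$, then \eqref{eq:rating} gives
\[
|V_jI_j^*-s_j|\le|V_j-\hat V_j||I_j|+|\hat V_jI_j^*-s_j|\le\eps\sigma_j .
\]
Also $|V_j|\ge|\hat V_j|-\eps\Vm/2\ge\underline V_j-\eps\Vm$. This proves \eqref{eq:epsfeas}.

The point $(V^\circ,s^\circ)$ lies in $\mathbb D$. By \eqref{eq:power}, \eqref{eq:rating} and \eqref{eq:opf-low}, the first term of $g_j$ is the largest there, so
\[
g_j(V^\circ,s^\circ)=|V^\circ_j-\hat V_j|/\Vm .
\]
This gives (i). For (ii), evaluate \eqref{eq:mult} at $(V^\circ,s^\circ)$. Its first term is absent or nonpositive, and it is negative if $\pi=0$. Hence $\pi\ne0$, and the $\pi$-weighted mean of $|V^\circ_j-\hat V_j|/\Vm$ is at least $\eps/2$. Jensen's inequality gives \eqref{eq:far}.
\end{proof}

Since $|V^\circ_j-w_j|\le\tau\Vm$, the single guess $w$ succeeds when $\tau\le\eps/2$. In that regime one linear model is enough. For smaller $\eps$ we move the guess.

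A \emph{trial} is specified by a matrix $B$, an initial guess and a number $E$. It repeats the following steps $T:=\lceil5E\rceil+4$ times.
\begin{enumerate}
\item Solve $\LIN(\hat V)$ and record its solution, if any. End the trial if $\pi=0$.
\item Draw a bus $j$ with probability proportional to $\pi_j$. Independently draw $\omega$ uniformly from $\{\pm1,\pm\ii\}$.
\item Replace $\hat V$ by $\hat V+\frac14\eps\Vm\,\omega\,BB^He_j$.
\end{enumerate}
The algorithm runs independent trials and returns the cheapest recorded point. We use two settings.
\begin{itemize}
\item[(a)] $E:=9\tau^2/\eps^2$ and $B:=Z\,\diag\big(\sqrt{\mu_k/(\tau\zeta_k)}\big)$. The initial guess is $w$.
\item[(b)] Under C1, $E:=6\kappa/\eps$ and $B:=(RH)^{-1/2}$. The initial guess is $w+Z\hat I$, where the $\hat I_k$ are independent, centered, circular complex Gaussian variables with $\mathbb E|\hat I_k|^2=\eps\sigma_k/(3R)$.
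\end{itemize}

\section{Approximation guarantees and a lower bound}

Section \ref{sec:proofs} contains the proofs of the results below.

\subsection{General networks}

\begin{theorem}\label{thm:main}
Assume A1--A3, and use setting (a), or setting (b) if C1 holds. Any point returned by the algorithm is $\eps$-feasible. If OPF is feasible, each trial records an $\eps$-optimal point with probability at least $e^{-E}/2$. Hence, for $0<\delta<1$, the algorithm returns an $\eps$-optimal point with probability at least $1-\delta$ after solving at most
\[
\big(\lceil5E\rceil+4\big)\,\big\lceil2e^{E}\ln(1/\delta)\big\rceil
\]
convex programs, where $E=9\tau^2/\eps^2$ in (a) and $E=6\kappa/\eps$ in (b).
\end{theorem}

Apart from $\tau$ or $\kappa$, no property of the network appears in this count. It does not matter which limits bind, or whether the power flow equations have several solutions.

\begin{remark}
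We count exactly solved convex programs and exact Gaussian samples, and do not carry out a bit-level analysis. The proof does tolerate inexact multipliers: it remains valid if $\eps^2/4$ in \eqref{eq:far} is reduced to $(0.49\eps)^2$. \qed
\end{remark}

At moderate loading, the error can be moved from the injections to the limits by one load flow computation, so that fixed loads are served exactly. The argument is the contraction method of \cite{Bolognani,Wang}.

\begin{proposition}\label{prop:exact}
Suppose $\eps\le1/40$ and $\sum_k|Z_{jk}|\mu_k\le1/2$ for all $j$, as is the case when $\tau\le1/2$. For every $\eps$-feasible $(V,s)$ there is a solution $V'$ of \eqref{eq:bfm} whose injections on $N^+$ equal $s$, with $|V'_j-V_j|\le2\eps\Vm$ and $|I'_j-I_j|\le4\eps\sigma_j/\Vm$ for all $j\in N^+$.
\end{proposition}

\subsection{Uniform R/X ratio and pilot buses}

The index $\tau$ can be much smaller than $\kappa$, because $\kappa$ charges every rating at the resistance of the most remote bus. The next condition gives a linear exponent with an index like $\tau$, and removes the randomness.
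\begin{itemize}
\item[C2] All series impedances $z_{jk}$ have the same angle.
\end{itemize}
Let $X_k$ be the effective resistance between buses $k$ and 1 when each line is replaced by a resistor of value $|z_{jk}|$. We count shunt currents as injections by setting
\[
m_k:=\mu_k+\frac{\overline V_k}{\Vm}\Big|\sum_{j:j\sim k}y^m_{kj}\Big|,\qquad
\tau':=\sum_{k\in N^+}m_kX_k .
\]
Under C2 and without shunts, $\tau'=\tau$.

\begin{theorem}\label{thm:pilot}
Assume A1--A3 and C2.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is a set $P\subseteq N^+$ with $|P|\le36\tau'/\eta$, and there are weights $c_{jk}\ge0$ with $\sum_kc_{jk}=1$, such that every feasible $V$ satisfies
\[
\Big|V_j-\sum_{k\in P\cup\{1\}}c_{jk}V_k\Big|\le\eta\Vm,\qquad j\in N^+ .
\]
Both are computed with polynomially many arithmetic operations.
\item[(ii)] One can deterministically list $2^{O(\tau'/\eps)}$ guesses such that, if OPF is feasible, at least one of them is successful. The cheapest solution of their programs is then $\eps$-optimal.
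\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) bounds the number of phasor measurements needed to monitor every voltage, on any topology. In probabilistic terms, $P$ is hit quickly by a random walk from every starting point. A random set with this property on average, for each starting point separately, is constructed in \cite{Avena}. Here a single set serves all starting points, with no logarithmic loss in its size. \qed
\end{remark}

\subsection{Lower bound}

The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{cn})$. Its randomized version makes the same assertion for bounded-error algorithms.

\begin{theorem}\label{thm:lower}
Fix a rational $\kappa_0\in(0,0.4]$. Consider instances of \eqref{eq:opf} with resistive lines, no shunts, box injection regions, voltage limits $0.9$ and $1.1$, zero cost, and $\kappa\le\kappa_0$. Given such an instance and $\eps$, the task is to distinguish the case in which it is feasible from the case in which it has no $\eps$-feasible point.
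\begin{enumerate}
\item[(i)] Unless $\mathrm P=\mathrm{NP}$, this cannot be done in time polynomial in the input size and $1/\eps$.
\item[(ii)] Under ETH, it cannot be done in time $2^{o(1/\eps)}$ times a polynomial in the input size. Under randomized ETH the same holds for randomized algorithms.
\end{enumerate}
Both statements remain true if $\eps$-feasible points may also exceed each current limit by $\eps$.
\end{theorem}

These instances satisfy C1 and C2, and $\tau'=\tau\le\kappa$. Hence the exponents $\kappa/\eps$ in Theorem \ref{thm:main} and $\tau'/\eps$ in Theorem \ref{thm:pilot} have the optimal order under these hypotheses. We do not know whether the exponent $\tau^2/\eps^2$ of setting (a) is optimal.

\section{Conclusion}

With convex injection regions and costs satisfying A3, OPF on any network with line shunts can be solved to tolerance $\eps$ by a number of convex programs that is governed by the loading and not by the topology (Theorem \ref{thm:main}). For passive lossy lines the exponent is $6\kappa/\eps$, whatever the line charging. For a uniform R/X ratio, $O(\tau'/\eps)$ pilot buses lead to a deterministic algorithm (Theorem \ref{thm:pilot}). Randomized ETH rules out a smaller order for either exponent (Theorem \ref{thm:lower}). Discrete injection regions are not covered.

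\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\begin{proof}
By Lemma \ref{lem:lin}, every recorded point is $\eps$-feasible, and a successful guess yields an $\eps$-optimal one. Suppose OPF is feasible. Let $\hat V^t$ be the guess after $t$ updates and let $\lambda:=9/\eps^2$. We will verify three properties in each setting.
\begin{itemize}
\item[P1] Every row of $B$ has norm at most 1.
\item[P2] $V^\circ=w+\Vm Ba^\circ$ and $\hat V^0=w+\Vm Ba^0$ for some vectors $a^\circ$ and $a^0$.
\item[P3] $\mathbb E\exp(-\lambda\|a^\circ-a^0\|^2)\ge e^{-E}$.
\end{itemize}

\emph{The properties imply the theorem.}
Let $\beta:=\eps/4$ and $b_j:=B^He_j$. Then $\hat V^t=w+\Vm Ba^t$, where $a^{t+1}=a^t+\beta\omega b_j$. Define
\[
\Phi_t:=\exp(-\lambda\|a^\circ-a^t\|^2)\le1 .
\]
Condition on the history up to an unsuccessful guess $\hat V^t$. Put $d:=B(a^\circ-a^t)=(V^\circ-\hat V^t)/\Vm$. By P1,
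\[
\|a^\circ-a^{t+1}\|^2\le\|a^\circ-a^t\|^2-2\beta\,\re(\omega^*d_j)+\beta^2 .
\]
The average of $\exp(2\lambda\beta\,\re(\omega^*d_j))$ over $\omega$ is
\[
\frac{\cosh(2\lambda\beta\,\re\,d_j)+\cosh(2\lambda\beta\,\im\,d_j)}{2}\ge1+\lambda^2\beta^2|d_j|^2 .
\]
Averaging over $j$ and using \eqref{eq:far}, we find that the conditional expectation of $\Phi_{t+1}$ is at least
\[
e^{-\lambda\beta^2}\Big(1+\frac{\lambda^2\beta^2\eps^2}{4}\Big)\Phi_t
=e^{-9/16}\,\frac{145}{64}\,\Phi_t\ \ge\ \frac54\,\Phi_t .
\]

Let $\theta$ be the first $t<T$ at which $\hat V^t$ is successful, with $\theta:=T$ if there is none. By Lemma \ref{lem:lin}(ii) the trial does not end before time $\theta$. The last inequality shows that $(4/5)^{\min(t,\theta)}\Phi_{\min(t,\theta)}$ is a submartingale. Therefore
\[
e^{-E}\le\mathbb E\,\Phi_0\le\mathbb E\big[(4/5)^\theta\Phi_\theta\big]\le\Pr(\theta<T)+(4/5)^T .
\]
Since $(4/5)^5<1/e$ and $(4/5)^4<1/2$, we have $(4/5)^T\le e^{-E}/2$. Hence $\Pr(\theta<T)\ge e^{-E}/2$, and $\lceil2e^E\ln(1/\delta)\rceil$ independent trials all fail with probability at most $\delta$.

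\emph{Setting (a).}
By \eqref{eq:rating} we can write
\begin{equation}\label{eq:x}
V^\circ=w+\Vm Z\,\diag(\mu)\,x,\qquad |x_k|\le1 .
\end{equation}
Row $j$ of $B$ has squared norm
\[
\sum_k\frac{|Z_{jk}|^2\mu_k}{\tau\zeta_k}\le\frac1\tau\sum_k\mu_k\zeta_k=1 .
\]
P2 holds with $a^0=0$ and $a^\circ_k=x_k\sqrt{\tau\mu_k\zeta_k}$. Then $\|a^\circ\|^2\le\tau^2$, which gives P3.

\emph{Setting (b).}
P1 holds because $(BB^H)_{jj}=(H^{-1})_{jj}/R$. Let $\|u\|_H:=\|H^{1/2}u\|$. The Cauchy--Schwarz inequality gives $|u_j|\le\sqrt R\,\|u\|_H$ for all $u$ and $j$. For $u=Ze_k$ we have $Yu=e_k$, so
\[
\|u\|_H^2=\re(e^{\ii\phi}u^HYu)\le|u_k|\le\sqrt R\,\|u\|_H .
\]
Thus $\|Ze_k\|_H^2\le R$. In particular $|Z_{jk}|\le R$, and so $\tau\le\kappa$.

Let $M:=\sum_k\mu_k$ and $A:=(RMH)^{1/2}Z\,\diag(\sqrt{\mu_k})$. Its Frobenius norm satisfies
\[
\|A\|_F^2=RM\sum_k\mu_k\|Ze_k\|_H^2\le\kappa^2 .
\]
Let $\nu:=\eps/(3\kappa)$. By \eqref{eq:x} and the choice of $\hat I$, P2 holds with
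\[
a^\circ=Ac,\qquad a^0=\sqrt\nu\,A\gamma .
\]
Here $c_k:=x_k\sqrt{\mu_k/M}$, so that $\|c\|\le1$, and $\gamma$ has density proportional to $e^{-\|\gamma\|^2}$. Shifting $\gamma$ by $c/\sqrt\nu$ and then applying Jensen's inequality gives
\begin{align*}
\mathbb E\,\Phi_0&=\mathbb E\exp\Big(-\lambda\nu\|A\gamma\|^2-\frac{2\,\re(c^H\gamma)}{\sqrt\nu}-\frac{\|c\|^2}{\nu}\Big)\\
&\ge\exp\big(-\lambda\nu\kappa^2-1/\nu\big)=e^{-6\kappa/\eps}.
\end{align*}
This is P3.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}

\begin{proof}
Let $\mathcal F(U):=w+Z\,(s_k^*/U_k^*,\ k\in N^+)$ on the set $\|U-V\|_\infty\le2\eps\Vm$. On this set $|U_k|\ge(1-3\eps)\Vm\ge0.925\Vm$. Hence $\mathcal F$ has Lipschitz constant at most $0.5/0.925^2<0.59$ in the maximum norm. By \eqref{eq:epsfeas},
\[
\|\mathcal F(V)-V\|_\infty\le\frac{\eps\Vm}{2(1-\eps)}<0.52\,\eps\Vm .
\]
Since $0.52+2\cdot0.59<2$, the map $\mathcal F$ sends the set into itself, and its fixed point $V'$ is the required solution. Finally,
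\[
|I'_k-I_k|\le\sigma_k\Big|\frac1{V'_k}-\frac1{V_k}\Big|+\frac{\eps\sigma_k}{|V_k|}\le\frac{4\eps\sigma_k}{\Vm}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:pilot}}

Let $\Lambda$ be the Laplacian of the network with weights $|y^s_{jk}|$. For $D\subseteq N^+$, let $G^D$ be the inverse of the principal submatrix of $\Lambda$ on $D$, extended by zeros. The maximum principle gives
\[
0\le G^D_{jk}\le G^D_{kk}\le X_k,\qquad G^{D'}\le G^D\ \text{ for }D'\subseteq D,
\]
where the last inequality is entrywise. For $i\in D$, the Schur complement formula gives
\begin{equation}\label{eq:schur}
G^{D\setminus\{i\}}=G^D-G^De_ie_i^TG^D/G^D_{ii}.
\end{equation}
Let $u^D:=G^Dm$ and $\tau'(D):=\sum_{k\in D}m_kX_k$. Then $0\le u^D_j\le\tau'(D)$ for all $j$. We first make $u^D$ small on average.

\begin{lemma}\label{lem:greedy}
Let $\tau'(D)>0$, and let $\rho$ be the probability vector on $D$ with $\rho_k=m_kX_k/\tau'(D)$. For each integer $n\ge1$, a greedy choice of a set $Q\subseteq D$ of at most $n$ buses achieves $\rho^Tu^{D\setminus Q}\le2\tau'(D)/n$.
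\end{lemma}
\begin{proof}
Let $C\subseteq D$ be the set of remaining buses, $u:=u^C$ and $\Psi:=\rho^Tu$. If $\Psi=0$ we stop. Below, $u^2$ and $mu$ denote entrywise products. From $u_j^2-u_k^2\le2u_j(u_j-u_k)$ we get $(\Lambda u^2)_j\le2m_ju_j$ for $j\in C$. Since $u^2$ vanishes outside $C$ and $G^C\ge0$,
\[
u^2\le2\,G^C(mu).
\]
By \eqref{eq:schur}, deleting $i$ lowers $\Psi$ by $\Delta_i=(\rho^TG^Ce_i)\,u_i/G^C_{ii}$. Using $G^C_{ii}\le X_i$,
\[
\max_i\Delta_i\ge\sum_{i\in C}\rho_i\Delta_i\ge\frac{\rho^TG^C(mu)}{\tau'(D)}\ge\frac{\rho^Tu^2}{2\tau'(D)}\ge\frac{\Psi^2}{2\tau'(D)} .
\]
The best deletion therefore makes $\Psi$ zero or raises $1/\Psi$ by at least $1/(2\tau'(D))$.
\end{proof}

\begin{proof}[Proof of (i)]
Start with $D_0:=N^+$ and let $\eta_t:=\eta2^{-t-1}$. If $\tau'(D_t)\le\eta_t$, stop. Otherwise apply Lemma \ref{lem:greedy} to $D_t$ with
\[
n=\lceil8\tau'(D_t)/\eta_t\rceil\le9\tau'(D_t)/\eta_t
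\]
to obtain $Q_t$, and set $D_{t+1}:=\{j:u_j^{D_t\setminus Q_t}>\eta_t\}$. The $\rho$-average of $u^{D_t\setminus Q_t}$ is at most $\eta_t/4$, so Markov's inequality gives $\tau'(D_{t+1})\le\tau'(D_t)/4$. The sets $D_t$ shrink strictly, so there are at most $|N|$ rounds. The set $P:=\bigcup_tQ_t$ satisfies
\[
|P|\le\sum_{t\ge0}\frac{9\tau'4^{-t}}{\eta2^{-t-1}}=\frac{36\tau'}{\eta}.
\]

Let $h^t:=u^{D_t\setminus P}$. At the stopping index, $h^t\le\tau'(D_t)\le\eta_t$. At an earlier index, $h^t$ vanishes on $P$ and is at most $u^{D_t\setminus Q_t}$. Hence $h^t-h^{t+1}\le\eta_t$ outside $D_{t+1}\setminus P$. On $D_{t+1}\setminus P$ we have $\Lambda(h^t-h^{t+1})=0$, so by the maximum principle the bound holds everywhere. Summing over $t$ gives $u^{N^+\setminus P}=h^0\le\eta$.

By C2, \eqref{eq:ohm}, \eqref{eq:opf-up} and \eqref{eq:rating}, a feasible $V$ satisfies $|(\Lambda V)_k|\le\Vm m_k$ on $N^+$. Let $\tilde V$ agree with $V$ on $P\cup\{1\}$ and satisfy $\Lambda\tilde V=0$ elsewhere. Then $\tilde V_j=\sum_kc_{jk}V_k$, with convex weights that do not depend on $V$. Moreover $V-\tilde V=G^{N^+\setminus P}\Lambda V$, so $|V_j-\tilde V_j|\le\eta\Vm$.
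\end{proof}

\begin{proof}[Proof of (ii)]
Let $r_t:=2^{-t}\tau'\Vm$. We build lists $\mathcal N_t$ such that every feasible $V$ is within $r_t$ of a member of $\mathcal N_t$ in the maximum norm. Since $u^{N^+}\le\tau'$, the list $\mathcal N_0$ can consist of the all-ones vector.

Given $\mathcal N_t$, apply (i) with $\eta=2^{-t}\tau'/4$, so that $|P|\le144\cdot2^t$. For each $\hat V\in\mathcal N_t$, assign to the buses $k\in P$, in all possible ways, the values
\[
\hat V_k+(a+\ii b)\,r_t/3,\qquad a,b\in\{-3,\dots,3\}.
\]
Keep the value 1 at the slack bus and extend by the weights $c_{jk}$. The resulting vectors form $\mathcal N_{t+1}$.

If a feasible $V$ is within $r_t$ of $\hat V$, one assignment is within $\sqrt2\,r_t/6<r_t/4$ of $V$ on $P$. By (i) its extension is within $r_t/2$ of $V$ everywhere. Stop at the first $t$ with $r_t\le\eps\Vm/2$. Either $t=0$, or $2^t<4\tau'/\eps$ and $|\mathcal N_t|\le49^{144\cdot2^t}$. Lemma \ref{lem:lin}(i) completes the proof.
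\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We reduce from the following coloring problem. A hypergraph has $n$ vertices, its edges have size two or three, and each vertex lies in at most three edges. We must decide whether the vertices can be given two colors so that no edge is monochromatic.

There is a standard reduction of linear size from 3-SAT to this problem. Replace each clause $x\vee y\vee z$ by not-all-equal constraints on $(x,y,u)$ and $(\neg u,z,o)$, where $u$ is a new variable and $o$ is common to all clauses. Then represent each variable by a path of edges of size two, whose vertices stand alternately for the variable and its negation. Give each occurrence its own vertex. By the sparsification lemma \cite{IPZ}, ETH implies that 3-SAT has no algorithm subexponential in the number of variables plus clauses, and likewise in the randomized case. The coloring problem is therefore NP-hard and, under ETH, has no $2^{o(n)}$ algorithm.

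\emph{The network.}
Let $r:=\kappa_0/(400n)\le10^{-3}$ and $\eps:=r/1000$. The slack injection is free.
\begin{itemize}
\item For each vertex $i$, create buses $a_i,b_i$ and lines $1\sim a_i$ and $a_i\sim b_i$ of resistance $r$. Line $1\sim a_i$ has current limit $\eps$. The injection regions are
\[
\mathbb S_{a_i}=\{r/2\}+\ii[-1,1],\qquad \mathbb S_{b_i}=[0,1]+\ii[-2,2].
\]
\item For each edge $e$, create a bus $h_e$ with $\mathbb S_{h_e}=\{0\}$. Join it to bus 1 and to each $b_i$, $i\in e$, by lines of resistance $100r$. Line $1\sim h_e$ has current limit $1.1/(100(|e|+1))$.
\end{itemize}
There are no other current limits. The real power injected at $a_i$ has to be dissipated, which forces a large reactive flow of either sign. The hardness proof in \cite{Lehmann} also uses losses to force a discrete choice.

With $\phi=0$ we have $R\le100r$ and $\sum_k\mu_k\le4n$, so $\kappa\le\kappa_0$. The network has $O(n)$ buses and $1/\eps=O(n)$. It remains to show that an $\eps$-feasible point yields a coloring and that a coloring yields a feasible point. Write $V_j=1+rU_j$.

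\emph{From an $\eps$-feasible point to a coloring.}
We allow the current limits to be exceeded by $\eps$. Fix $i$ and write $a,b$ for $a_i,b_i$. The current on $1\sim a$ has magnitude $|U_a|\le2\eps$. Since $\sigma_a\le1.001$, \eqref{eq:epsfeas} gives $|I_a^*-(r/2+\ii q)|\le2\eps$ for some $q\in[-1,1]$. As $I_a=2U_a-U_b$,
\begin{equation}\label{eq:Ub}
|\re\,U_b+r/2|\le6\eps,\qquad |U_b|\le1.001 .
\end{equation}
At $h_e$ the rating is zero and the voltage is not, so $I_{h_e}=0$. That is,
\begin{equation}\label{eq:Uh}
U_{h_e}=\frac1{|e|+1}\sum_{i'\in e}U_{b_{i'}} .
\end{equation}
Now $I_b=U_b+J$, where $J:=-U_a+\sum_{e\ni i}(U_b-U_{h_e})/100$. The sum has at most three terms, so \eqref{eq:Ub} and \eqref{eq:Uh} give $|\re\,J|\le0.033r$ and $|J|\le0.0601$. The real injection at $b$ is
\[
p_b=\re(V_bI_b^*)=\re\,U_b+\re\,J+r|U_b|^2+r\,\re(U_bJ^*),
\]
and therefore
\begin{equation}\label{eq:pb}
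\big|p_b-r(|U_b|^2-1/2)\big|\le r/10 .
\end{equation}
Since $p_b\ge-\sqrt5\,\eps$, we get $|U_b|^2\ge0.39$. With \eqref{eq:Ub} this gives $|\im\,U_b|\ge0.6$.

Color vertex $i$ by the sign of $\im\,U_{b_i}$. A monochromatic edge $e$ would have $|\sum_{i\in e}U_{b_i}|\ge1.2$. But the current on $1\sim h_e$ has magnitude $|U_{h_e}|/100$, so its limit and \eqref{eq:Uh} bound this sum by $1.1+400\eps<1.2$. Hence no edge is monochromatic.

\emph{From a coloring to a feasible point.}
Let $\chi_i\in\{\pm1\}$ be the colors. Set $U_{a_i}=0$ and $U_{b_i}=-r/2+\ii\chi_i$, and define $U_{h_e}$ by \eqref{eq:Uh}. Then $s_{a_i}=r/2+\ii\chi_i$ and $s_{h_e}=0$. The estimate \eqref{eq:pb} applies again and gives $0<p_{b_i}<r$. Also $|s_{b_i}|<2$, so $s_{b_i}\in\mathbb S_{b_i}$. No current flows on $1\sim a_i$. Each edge has $|\sum_{i\in e}\chi_i|\le1$, so $|\sum_{i\in e}U_{b_i}|\le1+1.5r<1.1$. Every voltage is within $2r$ of 1. The point is therefore feasible.
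\end{proof}

\end{document}
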